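# Importance sampling with a limited number of changes of measure: the optimal decay rate

Claude

*Autonomous unpublished manuscript*

### Abstract

Dynamic importance sampling schemes reach the optimal decay rate of the second moment by revising an exponential tilt at every step. We ask what rate can be reached when a path is divided into at most $m$ stages, at arbitrary stopping times, and a bounded tilt is held fixed within each stage. The quantity estimated is $E\exp\{-nF(X_n)\}$, where $X_n$ is a sample mean and $F$ is bounded below, continuous on the closure of an open set, and infinite elsewhere. There are two main results. For standard Gaussian summands the best rate is exactly
$$\max_a\inf_x\left[2F(x)+|x|^2-2^{-m}|x-a|^2\right],$$
and it is attained on a doubling schedule that does not depend on $F$. For nondegenerate Markov additive processes with bounded eigenfunctions we give upper and lower bounds on the loss, provided the minimizers of the large deviation problem are interior to the domain of the rate function. The loss is geometrically small in $m$. It vanishes for some finite $m$ exactly when the minimizer is unique and the cost grows quadratically around it.

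# 1 Introduction

Dupuis and Wang [5, 6] showed that, in the large deviation limit, the design of an importance sampling scheme is a zero-sum differential game. In [7] they showed that a subsolution of its Isaacs equation suffices to produce an efficient scheme. These schemes revise the change of measure at every step. Some revision is needed, since a single exponential tilt can fail badly for a nonconvex target [8].

Revisions have a price. For a Markov chain each new tilt calls for the solution of an eigenvalue problem. This difficulty is raised in [7, Remark 7.1] and is avoided there by mixing finitely many fixed tilts, chosen from a cover of the target by half-spaces. For the complement of a ball, however, [7, Section 10.7] returns to a tilt that changes at every step.

The present paper studies the range between one tilt and $n$ tilts. *If the tilt may change only $m-1$ times along a path, what is the best decay rate of the second moment?* The changes may be triggered by the path in any nonanticipating way. Throughout, the tilts are bounded uniformly in $n$ and $F$ has the regularity stated in the abstract.

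Our first result answers the question exactly for Gaussian summands, in every dimension. The best rate with $m$ stages is given by the formula for one stage, with the coefficient $1/2$ replaced by $2^{-m}$. An optimal scheme changes its tilt at the fixed times $(2^k-1)/(2^m-1)$. Each new tilt is a running average of the past, and only the first is chosen by reference to $F$. Thus the freedom to choose the switching times adaptively gains nothing. The formula also gives the exact number of stages needed for asymptotic optimality. For the ball problem of [7], four stages suffice and three do not.

The second result concerns Markov additive processes, under Conditions 3.1 and 3.2 below. It bounds the loss from both sides by one modulus of the large deviation problem, evaluated at geometrically small arguments. When the minimizer is unique, the base of this geometric scale is 2 for every such process.

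The case $m=1$ is well understood. Sadowsky and Bucklew [14] proved optimality of a single tilt in the presence of a dominating point. Guyader and Touchette [9] gave necessary and sufficient conditions for a given change of measure to be efficient. Li, Reimann, Schorlepp and Stadler [11] obtained sharp variance asymptotics for a single Gaussian tilt under a curvature condition, which we extend to $m$ stages in Remark 5.2. At the other extreme, Vanden-Eijnden and Weare [15] recompute the control continually for small noise diffusions, and in [16] they save work by recomputing it at equally spaced times. We know of no earlier determination of the best rate for a given $m\ge2$.

Two ingredients of our scheme are borrowed from sequential prediction. The tilt is a regularized maximum likelihood estimate, as in [2]. Geometric schedules for infrequent updating are familiar from [1, 12]. The main new ingredient is a strategy for the opposing player that defeats every switching rule.

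Section 2 gives a formal overview. Section 3 states the model, Section 4 constructs the schemes, and Section 5 states the results. Examples are worked out in Section 6, and the proofs are in the appendices.

**Notation.** The gradient and Hessian of $g$ are $Dg$ and $D^2g$, and
$$B_g(b,a)\doteq g(b)-g(a)-\langle Dg(a),b-a\rangle .$$
For a probability measure $\nu$ on $\mathbb R^d$ with mean $\bar z$, we put $\operatorname{Var}\nu\doteq\int|z-\bar z|^2\nu(dz)$. The letter $C$ denotes a finite constant that is independent of $n$ and may change from line to line.

# 2 An introduction to the role of doubling

This section is formal, and the proofs do not rely on it. Let the summands be iid $N(0,I)$. In the game of [5] the sampler chooses a tilt $a(t)$ and an opponent chooses a velocity $\dot x(t)=\beta(t)$. The decay rate of the second moment is the payoff
$$2F(x(1))+\int_0^1\left(|\beta|^2-\tfrac12|\beta-a|^2\right)dt .$$
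The sampler loses whenever its tilt differs from the velocity.

If the tilt is held for a time $h$, the subsolution inequality must hold over that whole interval. Take
$$\bar W(x,t)=w-\frac{|x|^2}{t+\tau},\qquad a=\frac{x}{t+\tau},$$
with $\tau>0$. Then
$$h\left(|\beta|^2-\tfrac12|\beta-a|^2\right)+\bar W(x+h\beta,t+h)-\bar W(x,t)=\frac{h\,(t+\tau-h)}{2(t+\tau+h)}\,|\beta-a|^2 .$$
This is nonnegative for all $\beta$ exactly when $h\le t+\tau$. So $t+\tau$ may double in each stage, and $m$ stages reach time 1 if $1+\tau=2^m\tau$. Equal spacing would require $\tau\ge1/m$.

For the target $\{|x|\ge R\}$, the terminal condition allows $w=R^2/(1+\tau)=(1-2^{-m})R^2$, while the unrestricted optimum is $R^2$. The harder task is to show that nothing does better, even a rule that saves each change until the path has strayed.

# 3 The general setup

## 3.1 The process and the functional

Let $(Y_j,\xi_j)$ take values in $\mathcal S\times\mathbb R^d$, where $\mathcal S$ is a Polish space and $Y_0$ is fixed. Let $\mathcal F_j$ be the natural filtration. Given $\mathcal F_j$, the pair $(Y_{j+1},\xi_{j+1})$ has law $p(Y_j,dy,dz)$. Put $S_j\doteq\xi_1+\dots+\xi_j$ and $X_n\doteq S_n/n$.

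**Condition 3.1** *There are a $C^2$ function $H:\mathbb R^d\to\mathbb R$ with positive definite Hessian and a Borel function $r:\mathcal S\times\mathbb R^d\to(0,\infty)$ such that*
$$\int e^{\langle\alpha,z\rangle}r(y';\alpha)\,p(y,dy',dz)=e^{H(\alpha)}r(y;\alpha)$$
*for all $y$ and $\alpha$. The function $\log r$ is bounded on $\mathcal S\times K$ for every compact $K$.*

The condition holds with $r=1$ for iid summands that have all exponential moments and are not concentrated on a hyperplane. For the existence of bounded eigenfunctions for uniformly recurrent chains, see [10] and [7, Lemma 5.1].

Let $L$ be the Legendre transform of $H$, and let $G$ be the interior of $\{L<\infty\}$. Then $DH$ maps $\mathbb R^d$ bijectively onto the convex set $G$, with inverse $DL$ [13, Theorem 26.5]. Hence $L$ is $C^2$ on $G$, with positive definite Hessian.

**Condition 3.2** *The function $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is bounded below. The set $A\doteq\{F<\infty\}$ is the closure of its interior $A^\circ$, and $F$ is continuous on $A$. The number $\gamma\doteq\inf(F+L)$ is finite, and every minimizer of $F+L$ lies in $G$.*

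For Gaussian summands the last sentence holds whenever $A$ is nonempty. Taking $F=0$ on $A$ gives the problem of estimating $P\{X_n\in A\}$. The function $F+L$ has compact level sets. By the Gärtner–Ellis theorem and Varadhan's lemma [4], $-\frac1n\log Ee^{-nF(X_n)}\to\gamma$.

## 3.2 Schemes with $m$ stages

Let $a_0,\dots,a_{n-1}$ be tilts, with $a_j$ measurable with respect to $\mathcal F_j$. They define the likelihood ratios
$$\Lambda_j\doteq\prod_{i=0}^{j-1}e^{\langle a_i,\xi_{i+1}\rangle-H(a_i)}\,\frac{r(Y_{i+1};a_i)}{r(Y_i;a_i)} .$$
One simulates under $\Lambda_n\,dP$ and averages copies of the unbiased estimator $e^{-nF(X_n)}/\Lambda_n$. Its second moment is
$$M_n\doteq E\left[e^{-2nF(X_n)}\Lambda_n^{-1}\right].$$

**Definition 3.1** *An* $m$-stage scheme *is a choice of such tilts for each $n$, bounded by a constant independent of $n$, such that on every path $a_j\ne a_{j-1}$ for at most $m-1$ indices $j$. The best rate with $m$ stages is*
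$$\Gamma_m\doteq\sup\ \liminf_{n\to\infty}-\frac1n\log M_n ,$$
*where the supremum is over all $m$-stage schemes.*

Jensen's inequality gives $\Gamma_m\le2\gamma$. We call $2\gamma-\Gamma_m$ the *loss*, and we call a scheme *asymptotically optimal* if its rate is $2\gamma$.

**Remark 3.1** Bounded controls are also required in [7, Definition 6.1]. The mixture schemes of [7, 14] lie outside Definition 3.1, because their likelihood ratios involve every component of the mixture. The two approaches are compared in Remark 6.1.

# 4 Schemes with few stages based on subsolutions

Let $\mathcal K$ be a closed cube centered at the origin. Let $\psi$ be a $C^2$ function with positive definite Hessian and $\min_{\mathcal K}\psi=0$. Define
$$U(x,t)\doteq\max_{b\in\mathcal K}\left[\langle b,x\rangle-tH(b)-\psi(b)\right],$$
and let $\bar\alpha(x,t)$ be the unique maximizer. Set
$$\bar W(x,t)\doteq2\inf_{x'}\left[F(x')+U(x',1)\right]-2U(x,t).\tag{4.1}$$
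This is an infimum of the affine subsolutions of [7, Section 9.1]. It satisfies $\bar W(x,1)\le2F(x)$ and $D\bar W=-2\bar\alpha$. Since $U(0,0)=0$, the first term of (4.1) equals $\bar W(0,0)$.

Given times $0=t_0<\dots<t_m=1$, put $N_k\doteq\lfloor nt_k\rfloor$ and use the tilts
$$a_j\doteq\bar\alpha\left(S_{N_{k-1}}/n,\;N_{k-1}/n\right),\qquad N_{k-1}\le j<N_k .\tag{4.2}$$
This is an $m$-stage scheme. The requirement that takes the place of the Isaacs inequality is
$$(t_k-t_{k-1})\,B_H(2b-a,a)\le2t_kB_H(b,a)+2B_\psi(b,a)\tag{4.3}$$
for all $a,b\in\mathcal K$ and $1\le k\le m$.

The main example is the *geometric scheme*. It has an initial tilt $a_0\in\mathcal K$ and a ratio $\rho>1$, and is given by
$$\tau\doteq\frac1{\rho^m-1},\qquad t_k\doteq\tau(\rho^k-1),\qquad\psi\doteq\tau B_H(\cdot,a_0).$$
When $\bar\alpha(x,t)$ is interior to $\mathcal K$, it solves
$$DH(\bar\alpha)=\frac{x+\tau DH(a_0)}{t+\tau}.$$
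The new drift is thus the average velocity so far, with weight $\tau$ given to the initial drift. For this scheme (4.3) reduces to
$$(\rho-1)B_H(2b-a,a)\le2\rho\,B_H(b,a),\qquad a,b\in\mathcal K.\tag{4.4}$$
Both $B_H(2b-a,a)$ and $B_H(b,a)$ are comparable to $|b-a|^2$ for $a,b\in\mathcal K$, so (4.4) holds for all $\rho$ close to 1. For quadratic $H$ it holds exactly when $\rho\le2$.

# 5 Statement of the main results

We begin with the performance of the schemes just constructed.

**Theorem 5.1** *Assume Conditions 3.1 and 3.2, and suppose that (4.3) holds. Then there is $C<\infty$ such that, for all $n$, the scheme (4.2) satisfies*
$$M_n\le\left(Cn^{d/2}\right)^m e^{-n\bar W(0,0)} .$$

The proof is in Appendix A. For Gaussian summands this rate cannot be improved by any scheme. Define, for $0<\varepsilon<1$,
$$\Phi(\varepsilon)\doteq\max_{a\in\mathbb R^d}\inf_{x\in\mathbb R^d}\left[2F(x)+|x|^2-\varepsilon|x-a|^2\right].\tag{5.1}$$
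The maximum is attained, because the infimum is finite, is upper semicontinuous in $a$, and tends to $-\infty$ as $|a|\to\infty$.

**Theorem 5.2** *Let the $\xi_j$ be iid $N(0,I)$ and assume Condition 3.2. Then for every $m\ge1$,*
$$\Gamma_m=\Phi(2^{-m}).$$
*This rate is attained by the geometric scheme with $\rho=2$, with $a_0$ a maximizer in (5.1) for $\varepsilon=2^{-m}$, and with any sufficiently large cube.*

The proof is in Appendices B and C.

**Corollary 5.3** *In the setting of Theorem 5.2, let $\beta^*$ minimize $F+L$ and put*
$$\kappa\doteq\inf_{x\ne\beta^*}\frac{2F(x)+|x|^2-2\gamma}{|x-\beta^*|^2}.$$
*An asymptotically optimal $m$-stage scheme exists if and only if $\kappa\ge2^{-m}$.*

**Proof.** We have $\Phi(\varepsilon)=2\gamma$ exactly when some $a$ satisfies $2F(x)+|x|^2-2\gamma\ge\varepsilon|x-a|^2$ for all $x$. Taking $x=\beta^*$ forces $a=\beta^*$. ■

For the general model, fix a minimizer $\beta^*$ and define
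$$\omega(\varepsilon)\doteq\sup_x\left[\varepsilon\left(|x-\beta^*|^2\wedge1\right)-\left(F(x)+L(x)-\gamma\right)\right].$$
Then $0\le\omega(\varepsilon)\le\varepsilon$. This modulus measures how nearly other points compete with $\beta^*$.

**Theorem 5.4** *Assume Conditions 3.1 and 3.2. There are constants $1<\rho_1<\rho_2<\infty$ such that, for all sufficiently large $m$,*
$$2\omega(\rho_2^{-m})\le2\gamma-\Gamma_m\le2\omega(\rho_1^{-m}).\tag{5.2}$$
*The right-hand bound is achieved by a scheme of the form (4.2). If the minimizer of $F+L$ is unique, then one may take any $\rho_1\in(1,2)$ and any $\rho_2>2$.*

The proof is in Appendix D.

**Corollary 5.5** *Assume Conditions 3.1 and 3.2.*

1. *An asymptotically optimal $m$-stage scheme exists for some finite $m$ if and only if the minimizer is unique and, for some $c>0$, we have $F(x)+L(x)-\gamma\ge c|x-\beta^*|^2$ near $\beta^*$.*
2. *If there are several minimizers, then $e^{-Cm}\le2\gamma-\Gamma_m\le e^{-m/C}$ for some $C<\infty$ and all large $m$.*
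3. *Suppose the minimizer is unique and $q>2$. Suppose $F+L-\gamma$ is at least a positive multiple of $|x-\beta^*|^q$ near $\beta^*$, and at most another multiple of it along some continuous curve leaving $\beta^*$. Then $2\gamma-\Gamma_m=2^{-mq/(q-2)+o(m)}$.*

**Proof.** By compactness of the level sets, the condition in part 1 says that $\omega(\varepsilon)=0$ for some $\varepsilon>0$. As $\varepsilon\to0$, the modulus $\omega(\varepsilon)$ is comparable to $\varepsilon$ in part 2 and to $\varepsilon^{q/(q-2)}$ in part 3. Now apply (5.2), recalling that an $m$-stage scheme is also an $m'$-stage scheme for every $m'>m$. ■

**Remark 5.1** Part 1 applies to $P\{X_n\in A\}$ whenever $A$ is a finite union of closed convex sets, Condition 3.2 holds, and the minimizer is unique. On a piece that contains $\beta^*$ we have $L(x)-\gamma\ge B_L(x,\beta^*)$. On every other piece, $\inf L>\gamma$.

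**Remark 5.2** Consider a Gaussian probability for which $\partial A$ is $C^2$ near $\beta^*\ne0$. Suppose that in some direction $\partial A$ bends toward the origin with curvature $\theta/|\beta^*|$. Letting $x\to\beta^*$ along $\partial A$ in that direction gives $\kappa\le1-\theta$. So $m$ stages can be asymptotically optimal only if $\theta\le1-2^{-m}$. For $m=1$ this is the threshold $1/2$ of [11, Assumption 2.3].

# 6 Examples

## 6.1 Example: The complement of a ball

Let the summands be iid $N(0,I)$ and let $e$ be a unit vector. We estimate $P\{X_n\in A\}$ for
$$A=\{x:|x+ce|\ge R\},\qquad0\le c<R .$$
Here $2\gamma=(R-c)^2$. We claim that, in every dimension,
$$\Gamma_m=(R-c)^2-2^m\left[\left(2^{-m}R-c\right)^+\right]^2 .\tag{6.1}$$

For $a_\varepsilon\doteq c(\varepsilon^{-1}-1)e$ one has the identity
$$|x|^2-\varepsilon|x-a_\varepsilon|^2=(1-\varepsilon)\left(|x+ce|^2-c^2/\varepsilon\right).$$
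Its minimum over $A$ is $(1-\varepsilon)(R^2-c^2/\varepsilon)$.

If $\varepsilon R\ge c$, then $a_\varepsilon$ is the mean of a probability measure $\nu$ on the two points $-ce\pm Re$. Since $\int|x-a|^2d\nu$ is smallest at $a=a_\varepsilon$, no other $a$ does better in (5.1). Hence
$$\Phi(\varepsilon)=(R-c)^2-(\varepsilon R-c)^2/\varepsilon .$$
If $\varepsilon R<c$, monotonicity gives $\Phi(\varepsilon)\ge\Phi(c/R)=2\gamma$. This proves (6.1). An optimal initial tilt is $\min\{c(2^m-1),R-c\}\,e$.

When $c>0$, the least number of stages for asymptotic optimality is therefore $\lceil\log_2(R/c)\rceil$. When $c=0$ no finite number suffices, and $\Gamma_m=2\gamma(1-2^{-m})$.

The table gives values of (6.1). Its first two rows are the problems of [7, Sections 10.2.1 and 10.7].

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $A=(-\infty,-0.25]\cup[0.2,\infty)$ | 0.617 | 0.902 | 0.998 | 1 |
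| $d=2,\ R=0.5,\ c=0.05$ | 0.605 | 0.889 | 0.994 | 1 |
| any $d$, $c=0$ | 0.500 | 0.750 | 0.875 | 0.938 |

Table 1. The ratio $\Gamma_m/2\gamma$.

In the first two rows an optimal scheme starts with the tilt $\beta^*$. At the times $t=1/15,\ 3/15,\ 7/15$ it changes to $(x+\beta^*/15)/(t+1/15)$, projected onto a large cube. Here $x$ is the current scaled position.

**Remark 6.1** Take $c=0$ and $d\ge2$, and ask for the rate $(1-\delta)2\gamma$. Then $\lceil\log_2(1/\delta)\rceil$ stages suffice, whatever the dimension.

A piecewise affine subsolution from [7, Section 9.2] with this value needs at least a multiple of $\delta^{-(d-1)/2}$ pieces. Indeed, at time 1 each piece is nonpositive on a half-space at distance at least $R\sqrt{1-\delta}$ from the origin. Such a half-space covers a cap of angular radius at most $\arcsin\sqrt\delta$ on the sphere $\partial A$.

On the other hand, those pieces are computed only once, whereas our tilts are computed anew for each path.

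## 6.2 Example: A two-sided event

For $A=(-\infty,-b]\cup[1,\infty)$ with $b>1$, we have $R/c=(b+1)/(b-1)$. So $m$ stages can be asymptotically optimal if and only if
$$b\ge\frac{2^m+1}{2^m-1}.$$
The first of these thresholds is the known condition $b\ge3$ for a single tilt; see [3, Example 5.2.13] and [9]. The next ones are $5/3$, $9/7$ and $17/15$.

# 7 Summary

Under Conditions 3.1 and 3.2, an efficient scheme needs few changes of tilt. The loss with $m$ stages is geometrically small, and it is eventually zero when the large deviation problem has a unique minimizer with quadratic growth. For Gaussian summands the best rate is known exactly, and a fixed doubling schedule is as good as any rule based on stopping times.

Two limitations should be noted. Our results identify exponential rates, and we have not tried to optimize the polynomial factor in Theorem 5.1. Also, for a non-Gaussian process with several minimizers, we have shown that the loss is geometric in $m$ but have not identified the base.

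# A Appendix. Proof of Theorem 5.1

Put
$$\ell_j(b)\doteq\langle b,S_j\rangle-jH(b)-n\psi(b),\qquad U_j\doteq\max_{\mathcal K}\ell_j=nU(S_j/n,j/n).$$
Fix a stage. Write $N=N_{k-1}$ and $N'=N_k$, and let $a$ be the tilt used in that stage. We will show that
$$E\left[e^{2U_{N'}}\Lambda_{N'}^{-1}\,\middle|\,\mathcal F_N\right]\le Cn^{d/2}\,e^{2U_N}\Lambda_N^{-1}.\tag{A.1}$$

The tilt $a$ maximizes $\ell_N$ over the convex set $\mathcal K$, so $\langle D\ell_N(a),b-a\rangle\le0$ for $b\in\mathcal K$. Therefore
$$\ell_N(b)\le U_N-NB_H(b,a)-nB_\psi(b,a).\tag{A.2}$$

The eigenfunction ratios telescope within the stage. Condition 3.1 also gives
$$E\left[e^{\langle\alpha,S_{N'}-S_N\rangle}\mid\mathcal F_N\right]\le Ce^{(N'-N)H(\alpha)},$$
uniformly for $\alpha$ in a compact set. Taking $\alpha=2b-a$, we obtain
$$E\left[e^{2\ell_{N'}(b)}\frac{\Lambda_N}{\Lambda_{N'}}\,\middle|\,\mathcal F_N\right]\le C\exp\left\{2\ell_N(b)+(N'-N)\left[H(2b-a)+H(a)-2H(b)\right]\right\}.$$
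The bracket equals $B_H(2b-a,a)-2B_H(b,a)$. By (A.2), the exponent is at most
$$2U_N+(N'-N)B_H(2b-a,a)-2N'B_H(b,a)-2nB_\psi(b,a).$$
By (4.3) this is at most $2U_N+C$, where the constant accounts for the rounding of $nt_{k-1}$ and $nt_k$.

Now divide $\mathcal K$ into $\lceil\sqrt n\,\rceil^d$ congruent cubes, and let $\mathcal K_n$ be the set of their vertices. Any $b\in\mathcal K$ is a convex combination $\sum_i\lambda_ib_i$ of the vertices of its cube. Hence
$$\ell_{N'}(b)-\sum_i\lambda_i\ell_{N'}(b_i)=\sum_i\lambda_i\left[N'B_H(b_i,b)+nB_\psi(b_i,b)\right]\le C .$$
It follows that $e^{2U_{N'}}\le C\sum_{b\in\mathcal K_n}e^{2\ell_{N'}(b)}$. Summing the preceding estimate over $\mathcal K_n$ proves (A.1).

Since $U_0=0$, iteration gives $E[e^{2U_n}\Lambda_n^{-1}]\le(Cn^{d/2})^m$. By (4.1), $-2nF(X_n)\le2U_n-n\bar W(0,0)$, and the theorem follows. ■

# B Appendix. Strategies for the opponent

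All upper bounds on $\Gamma_m$ will come from a deterministic game. A *control with $m$ stages* is a right-continuous step function $a:[0,1)\to\mathbb R^d$ with at most $m-1$ jumps.

A *response* assigns to each such control a right-continuous step function $\beta$ with a uniformly bounded number of jumps. The value $\beta(t)$ must depend only on $a|_{[0,t]}$. For each $n$, this dependence must be Borel on the controls whose jumps lie in $n^{-1}\mathbb Z$. The responses constructed below depend on the control only through the jump times and finitely many sign tests, so the last requirement will be evident.

The *end point* is $x\doteq\int_0^1\beta\,dt$, and the *cost* is
$$2F(x)+\int_0^1\left[L(\beta)+\langle a,\beta\rangle-H(a)\right]dt .$$

**Lemma B.1** *Assume Conditions 3.1 and 3.2. Suppose a response takes values in a compact subset of $G$, has end points in a finite subset of $A^\circ$, and has cost at most $V$ against every control with $m$ stages. Then every $m$-stage scheme satisfies*
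$$\limsup_n-\frac1n\log M_n\le V .$$

**Proof.** Apply the response to $a(t)\doteq a_{\lfloor nt\rfloor}$. Put $\beta_j\doteq\beta(j/n)$ and $\tilde a_j\doteq DL(\beta_j)$. The tilts $\tilde a_j$ are adapted and bounded, and they change a bounded number of times. Let $\tilde\Lambda$ be their likelihood ratio, and let $d\tilde P=\tilde\Lambda_n\,dP$.

Let $\theta$ be $\pm n^{-1/2}$ times a coordinate vector, and let $\tilde\Lambda^\theta$ correspond to the tilts $\tilde a_j+\theta$. Then $\tilde\Lambda^\theta_j/\tilde\Lambda_j$ is a $\tilde P$-martingale with mean one. The eigenfunction ratios telescope between changes of tilt, and
$$H(\tilde a_i+\theta)-H(\tilde a_i)\le\langle\theta,\beta_i\rangle+C/n .$$
Therefore
$$\log\left(\tilde\Lambda_j^\theta/\tilde\Lambda_j\right)\ge\Big\langle\theta,\;S_j-\sum_{i<j}\beta_i\Big\rangle-C .$$
By Doob's inequality there is $C'$ such that the event
$$\mathcal E_n\doteq\Big\{\max_{j\le n}\Big|S_j-\sum_{i<j}\beta_i\Big|\le C'\sqrt n\Big\}$$
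has $\tilde P$-probability at least $1/2$.

On $\mathcal E_n$, summing separately over the intervals on which the tilts are constant gives
$$\frac1n\log\Lambda_n=\int_0^1\left[\langle a,\beta\rangle-H(a)\right]dt+O(n^{-1/2}),\qquad\frac1n\log\tilde\Lambda_n=\int_0^1L(\beta)\,dt+O(n^{-1/2}).$$
Also $X_n=x+O(n^{-1/2})$, so $F(X_n)=F(x)+o(1)$. These estimates are uniform on $\mathcal E_n$. Hence
$$M_n=\tilde E\left[e^{-2nF(X_n)}\Lambda_n^{-1}\tilde\Lambda_n^{-1}\right]\ge\tfrac12e^{-nV-o(n)}.\qquad■$$

# C Appendix. Proof of Theorem 5.2

**Outline of the proof.** There are three parts.

1. *Attainment.* We evaluate Theorem 5.1 for the doubling schedule.
2. *The response.* We construct, by induction on $m$, a response whose cost is bounded whenever the sampler chooses to switch.
3. *Duality.* We identify that bound with $\Phi(2^{-m})$.

Throughout, $\varepsilon\doteq2^{-m}$. The running cost is $|\beta|^2-\frac12|\beta-a|^2$.

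## C.1 Attainment

Condition (4.4) holds with $\rho=2$, and $\tau/(1+\tau)=\varepsilon$. Whenever $(x+\tau a_0)/(1+\tau)\in\mathcal K$,
$$2U(x,1)=\frac{|x+\tau a_0|^2}{1+\tau}-\tau|a_0|^2=|x|^2-\varepsilon|x-a_0|^2 .$$
If $\mathcal K$ contains the unit ball, then $U(x,1)\ge|x|-C$, with $C$ independent of $\mathcal K$. So $2F+2U(\cdot,1)\ge\Phi(\varepsilon)$ outside a fixed ball.

For large $\mathcal K$ the displayed formula applies throughout that ball, and the same inequality holds there by the choice of $a_0$. Thus $\bar W(0,0)\ge\Phi(\varepsilon)$. By Theorem 5.1 the scheme has rate at least $\Phi(\varepsilon)$.

## C.2 The response

For a finite set $\mathcal X\subset\mathbb R^d$ and a function $f:\mathcal X\to\mathbb R$, let
$$V_m\doteq\min_\nu\left\{\int\left(f(z)+|z|^2\right)\nu(dz)-2^{-m}\operatorname{Var}\nu\right\},$$
where $\nu$ ranges over the probability measures on $\mathcal X$.

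Let $\nu$ be a minimizer, with mean $\bar z$. Differentiating along $(1-\lambda)\nu+\lambda\delta_z$ at $\lambda=0$ gives
$$f(z)+|z|^2-\varepsilon|z-\bar z|^2\ge V_m,\qquad z\in\mathcal X.\tag{C.1}$$
The two sides have the same $\nu$-integral, so equality holds on the support of $\nu$.

**Lemma C.1** *There is a response to controls with $m$ stages, with end point $x\in\mathcal X$, such that*
$$f(x)+\int_0^1\left(|\beta|^2-\tfrac12|\beta-a|^2\right)dt\le V_m .$$
*It satisfies $|\beta|\le C_0\max_{\mathcal X}|z|$, where $C_0\ge1$ is an absolute constant. For $m=1$ the function $\beta$ is constant.*

**Proof.** We use induction on $m$, for all $\mathcal X$ and $f$ together.

*Normalization.* Subtract $\bar z$ from the targets, the velocities and the tilts, and replace $f(z)$ by $f(z)+|z|^2-|z-\bar z|^2$. This changes neither $V_m$ nor the cost of any path. In computing costs we may therefore suppose that $\bar z=0$. Then
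$$f=V_m-(1-\varepsilon)|\cdot|^2\quad\text{on the support of }\nu .\tag{C.2}$$
Since $\nu$ has mean zero, its support contains a point $z$ with $\langle a(0),z\rangle\le0$. Take the first such point in a fixed ordering.

Until $a$ jumps, a velocity $\beta$ that is a positive multiple of $z$ has running cost at most $|\beta|^2/2$. For $m=1$ we take $\beta\equiv z$. The cost is then at most $f(z)+|z|^2/2=V_1$.

*Choice of the speed.* Let $m\ge2$, so that $\varepsilon\le1/4$. For $s\ge1/2$ define
$$\phi_s(\lambda)\doteq(1-\lambda)\operatorname{Var}\nu-\lambda(2s-1)|z|^2 ,$$
which is nonincreasing in $\lambda$. The quantity $\phi_s(s/(1-\varepsilon))$ is nonnegative at $s=1/2$ and nonpositive at $s=1-\varepsilon$. Fix $s\in[1/2,1-\varepsilon]$ at which it vanishes, and put
$$T\doteq\min\{2\varepsilon,\;1/s-1\}.$$
The opponent moves with velocity $2sz$ until time $T$ or the first jump of $a$, whichever comes first.

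*Case 1: there is no jump before $T$.* From time $T$ the opponent moves at constant velocity so as to end at $z$. The running cost is then at most $|\beta|^2$. So the total cost is at most $f(z)+g(s)|z|^2$, where
$$g(s)\doteq2Ts^2+\frac{(1-2Ts)^2}{1-T}=\frac1{1+T}+\frac{2T(1+T)}{1-T}\left(s-\frac1{1+T}\right)^2 .$$
If $T=1/s-1$, then $g(s)=s\le1-\varepsilon$. Otherwise $T=2\varepsilon$ and $1/2\le s\le1/(1+T)$. With $T$ held fixed, this gives $g(s)\le g(1/2)=1-T/2=1-\varepsilon$. In both cases the cost is at most $V_m$, by (C.2).

*Case 2: the first jump is at a time $h<T$.* The position is then $y=2shz$, and at most $m-1$ stages remain. Rescale $[h,1)$ to $[0,1)$. Apply the induction hypothesis to the targets $(z'-y)/(1-h)$, with terminal costs $f(z')/(1-h)$, for $z'\in\mathcal X$. For every probability measure $\nu'$ on $\mathcal X$, the remaining cost is at most
$$\int\left(f(z')+\frac{|z'-y|^2}{1-h}\right)\nu'(dz')-\frac{2\varepsilon\operatorname{Var}\nu'}{1-h}.$$

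Take $\nu'=(1-\lambda)\nu+\lambda\delta_z$ with $\lambda\doteq(1+h)s$. This is allowed, because $h<1/s-1$. The measure $\nu'$ has mean $\lambda z$ and variance
$$\sigma^2=(1-\lambda)\operatorname{Var}\nu+\lambda(1-\lambda)|z|^2 .$$
Moreover $\lambda z-y=(1-h)sz$. By (C.2), the total cost minus $V_m$ is at most
$$\begin{aligned}
&2hs^2|z|^2+(1-h)s^2|z|^2+\frac{(1-2\varepsilon)\sigma^2}{1-h}-(1-\varepsilon)\left(\sigma^2+\lambda^2|z|^2\right)\\
&\qquad=\left[(1-\varepsilon)h-\varepsilon\right]\left(\frac{\sigma^2}{1-h}-\frac{\lambda^2|z|^2}{1+h}\right)\\
&\qquad=\frac{(1-\varepsilon)h-\varepsilon}{1-h}\;\phi_s\big((1+h)s\big).
\end{aligned}$$
At $h^*\doteq\varepsilon/(1-\varepsilon)$ we have $(1+h^*)s=s/(1-\varepsilon)$, so both factors vanish. For $h<h^*$ the first factor is negative and the second is nonnegative. For $h>h^*$ the first is positive and the second is nonpositive. The product is therefore never positive, whatever time the sampler chooses for its switch.

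*Bounds on the response.* The function $\beta$ has at most $m-1$ jumps. Return to the original coordinates, and put $R_0\doteq\max_{\mathcal X}|z|$. The initial velocity $\bar z+2s(z-\bar z)$ has norm at most $3R_0$, and it is used for a time $h\le2^{1-m}$.

The rescaled targets in Case 2, and the final velocity in Case 1, then have norm at most $R_0(1+3h)/(1-h)$. So we may take
$$C_0=3\prod_{k\ge2}\frac{1+3\cdot2^{1-k}}{1-2^{1-k}}<\infty .\qquad■$$

## C.3 Duality

Fix $\delta>0$. For $z\in A^\circ$ consider the open set
$$O_z\doteq\left\{a:2F(z)+|z|^2-\varepsilon|z-a|^2<\Phi(\varepsilon)+\delta\right\}.$$
By Condition 3.2, the infimum in (5.1) may be taken over $A^\circ$. So these sets cover $\mathbb R^d$. Each has compact complement, and hence finitely many of them cover. Let $\mathcal X\subset A^\circ$ index a finite subcover, and take $f=2F$.

The point $\bar z$ lies in $O_z$ for some $z\in\mathcal X$, so (C.1) gives $V_m<\Phi(\varepsilon)+\delta$. Lemmas C.1 and B.1 now give $\Gamma_m\le\Phi(\varepsilon)+\delta$. Letting $\delta\to0$ completes the proof. ■

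# D Appendix. Proof of Theorem 5.4

Let $\mathcal N\subset G$ be a compact convex neighborhood of the set of minimizers, and put $a_0\doteq DL(\beta^*)$.

## D.1 The upper bound on the loss

*Choice of the cube.* There is $\eta>0$ such that $F+L>\gamma+\eta$ outside $\mathcal N^\circ$. Define
$$L_{\mathcal K}(x)\doteq\max_{b\in\mathcal K}\left[\langle b,x\rangle-H(b)\right].$$
The sets $\{F+L_{\mathcal K}\le\gamma+\eta\}\setminus\mathcal N^\circ$ are compact. They decrease to the empty set as $\mathcal K\uparrow\mathbb R^d$. We can therefore fix a cube $\mathcal K\supset DL(\mathcal N)$ with
$$F+L_{\mathcal K}\ge\gamma+\eta\quad\text{outside }\mathcal N .\tag{D.1}$$

*The value of the subsolution.* Let $\psi=\tau B_H(\cdot,a_0)+\chi$. Here $\chi\ge0$ is a convex $C^2$ function that vanishes on $DL(\mathcal N)$ and is at most $\eta/2$ on $\mathcal K$.

For small $\tau$, (D.1) gives $F+U(\cdot,1)\ge\gamma$ outside $\mathcal N$. For $x\in\mathcal N$, the choice $b=DL(x)$ gives
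$$U(x,1)\ge L(x)-C\tau\left(|x-\beta^*|^2\wedge1\right).$$
Hence, for small $\tau$,
$$\bar W(0,0)\ge2\gamma-2\omega(C\tau).\tag{D.2}$$

*The general case.* Take $\chi=0$, and use the geometric scheme with a ratio $\rho>1$ that satisfies (4.4). If $1<\rho_1<\rho$, then $C\tau\le\rho_1^{-m}$ for large $m$. Theorem 5.1 and (D.2) give the right-hand inequality of (5.2).

*A unique minimizer.* Let $1<\rho_1<\rho<2$, so that $2\rho/(\rho-1)>4$. By uniform continuity of $D^2H$ on compact sets, there is $\delta>0$ such that the inequality in (4.4) holds for $a,b\in\mathcal K$ with $|a-b|\le3\delta$.

Shrink $\mathcal N$ so that $DL(\mathcal N)$ lies within distance $\delta$ of $a_0$. Since $L_{\mathcal K}=L$ on the original neighborhood, (D.1) still holds with the same cube and a smaller $\eta$. Let $\chi(b)$ be a sufficiently small positive multiple of $[(|b-a_0|-\delta)^+]^3$.

The Hessian of $\chi$ is positive definite outside a ball of diameter $2\delta$. So $B_\chi(b,a)$ has a positive lower bound on the pairs in $\mathcal K$ with $|a-b|\ge3\delta$. Consequently there is $T\in(0,1)$ such that these pairs satisfy (4.3) whenever $t_k-t_{k-1}\le T$. The remaining pairs satisfy (4.3) whenever $t_k+\tau\le\rho(t_{k-1}+\tau)$.

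Divide $[T,1]$ into a fixed number $m_1$ of intervals of length at most $(\rho-1)T$. On $[0,T]$ use
$$t_k=\tau(\rho^k-1),\qquad\tau=T/(\rho^{m-m_1}-1).$$
Both requirements then hold, and again $C\tau\le\rho_1^{-m}$ for large $m$. Theorem 5.1 and (D.2) apply as before.

## D.2 The lower bound on the loss

The opponent will replay the response of Lemma C.1 on a geometric sequence of time windows. The sampler cannot switch often in all of them.

*Comparison with a quadratic cost.* Let $\mathcal C\subset G$ be compact and convex, with $\lambda_1I\le D^2L\le\lambda_2I$ on $\mathcal C$ and $\lambda_1>0$. The function $\beta\mapsto L(\beta)-\langle a,\beta\rangle+H(a)$ is nonnegative. Let $\pi(a)$ be its minimizer over $\mathcal C$, which is continuous in $a$. By strong convexity, for $\beta\in\mathcal C$,
$$L(\beta)+\langle a,\beta\rangle-H(a)\le2L(\beta)-\tfrac12\lambda_1|\beta-\pi(a)|^2 .\tag{D.3}$$

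Fix $k\ge1$ and two points $x_\pm=\bar x\pm v$ of $A^\circ$. Apply Lemma C.1 to the targets $\pm v$ with $f(z)=-|z|^2$, and translate by $\bar x$. Against any control $\pi(\cdot)$ with $k$ stages, this gives a response with end point $z\in\{x_+,x_-\}$ such that $|\beta-\bar x|\le C_0|v|$ and
$$\int_0^1|\beta-z|^2dt-\frac12\int_0^1|\beta-\pi|^2dt\le-2^{-k}|v|^2 .\tag{D.4}$$
If $k=1$, then $\beta\equiv z$. Put $C_1\doteq C_0+1$.

*The windows.* Let $0<\theta\le1/2$ and $J\doteq\lceil m/k\rceil$. Consider the windows $[\theta^{i+1},\theta^i)$ for $i=J,\dots,1$, in this order. The opponent uses velocity $\bar x$ before the first window.

In each window it plays the response above, rescaled in time, against $\pi(a(t))$. If $a$ makes a $k$th jump inside the window, the opponent uses $\bar x$ for the rest of that window.

Since $Jk>m-1$, some window contains fewer than $k$ jumps in its interior. Let $[\theta u,u)$ be the first such window, so that $\theta^J\le u\le\theta$. Let $z\in\{x_+,x_-\}$ be the average velocity in this window. From time $u$ the opponent uses the constant velocity
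$$z-\frac1{1-u}\int_0^{\theta u}(\beta-z)\,dt .$$
This velocity is within $\theta C_1|v|$ of $z$, and it makes the end point equal to $z$. The integral of $|\beta-z|^2$ outside $[\theta u,u)$ is at most $2\theta uC_1^2|v|^2$.

*The cost.* Suppose that all the velocities lie in $\mathcal C$. Since $\int_0^1(\beta-z)\,dt=0$,
$$2\int_0^1L(\beta)\,dt\le2L(z)+\lambda_2\int_0^1|\beta-z|^2dt .$$
Together with (D.3) and (D.4), this bounds the cost by
$$2(F+L)(z)+2\lambda_2\theta uC_1^2|v|^2+(\lambda_2-\lambda_1)\int_{\theta u}^u|\beta-z|^2dt-\lambda_12^{-k-1}u|v|^2 .$$

Now assume that
$$\theta\le\frac{\lambda_12^{-k-4}}{\lambda_2C_1^2},\qquad\text{and either }k=1\text{ or }(\lambda_2-\lambda_1)C_1^2\le\lambda_12^{-k-3}.\tag{D.5}$$
Then each of the two middle terms is at most $\lambda_12^{-k-3}u|v|^2$. Lemma B.1 gives
$$\Gamma_m\le2\max_\pm(F+L)(x_\pm)-\lambda_12^{-k-2}\,\theta^{\lceil m/k\rceil}|v|^2 .\tag{D.6}$$

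*Choice of the parameters.* In the general case take $k=1$, and choose $\mathcal C$ with $\mathcal N$ in its interior. The velocities are $\bar x$, $x_\pm$, and one point within $\theta C_1|v|$ of $x_+$ or $x_-$. For small $\theta$, (D.5) holds and these velocities lie in $\mathcal C$ for all $x_\pm\in\mathcal N$.

If the minimizer is unique, run the argument in the Euclidean norm defined by $D^2L(\beta^*)$, and let $k$ be arbitrary. Take for $\mathcal C$ a ball about $\beta^*$ so small that $(\lambda_2-\lambda_1)C_1^2\le\lambda_12^{-k-3}$. Then $\lambda_2\le2\lambda_1$, and $\theta=2^{-k-5}/C_1^2$ satisfies (D.5). Shrink $\mathcal N$ so that all velocities lie in $\mathcal C$ whenever $x_\pm\in\mathcal N$. In this case
$$\theta^{-1/k}=2\,(32C_1^2)^{1/k}\to2\qquad\text{as }k\to\infty .$$

*Conclusion.* In both cases, continuity extends (D.6) to all $x_\pm\in A\cap\mathcal N^\circ$. Take $x_-=\beta^*$ and $x_+=x$. There is $c>0$, independent of $m$ and $x$, such that
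$$2\gamma-\Gamma_m\ge c\,\theta^{m/k}|x-\beta^*|^2-2\left(F(x)+L(x)-\gamma\right),\qquad x\in A\cap\mathcal N^\circ .$$

Let $\rho_2>\theta^{-1/k}$ and $\varepsilon=\rho_2^{-m}$. For large $m$ we have $2\varepsilon\le c\,\theta^{m/k}$. Also, for large $m$, the expression whose supremum defines $\omega(\varepsilon)$ is negative outside $A\cap\mathcal N^\circ$. Taking the supremum over $x$ gives the left-hand inequality of (5.2). When the minimizer is unique, any $\rho_2>2$ is obtained by taking $k$ large. ■

# References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems 24*, 2011.

[2] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43:211–246, 2001.

[3] J. A. Bucklew. *Introduction to Rare Event Simulation*. Springer, New York, 2004.

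[4] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, New York, second edition, 1998.

[5] P. Dupuis and H. Wang. Importance sampling, large deviations, and differential games. *Stoch. Stoch. Rep.*, 76:481–508, 2004.

[6] P. Dupuis and H. Wang. Dynamic importance sampling for uniformly recurrent Markov chains. *Ann. Appl. Probab.*, 15:1–38, 2005.

[7] P. Dupuis and H. Wang. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Oper. Res.*, 32:723–757, 2007. Numbering follows the preprint of May 12, 2006.

[8] P. Glasserman and Y. Wang. Counterexamples in importance sampling for large deviations probabilities. *Ann. Appl. Probab.*, 7:731–746, 1997.

[9] A. Guyader and H. Touchette. Efficient large deviation estimation based on importance sampling. *J. Stat. Phys.*, 181:551–586, 2020.

[10] I. Iscoe, P. Ney, and E. Nummelin. Large deviations of uniformly recurrent Markov additive processes. *Adv. Appl. Math.*, 6:373–412, 1985.

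[11] M. Li, H. Reimann, T. Schorlepp, and G. Stadler. Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434, 2026.

[12] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 44:660–681, 2016.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, 1970.

[14] J. S. Sadowsky and J. A. Bucklew. On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory*, 36:579–588, 1990.

[15] E. Vanden-Eijnden and J. Weare. Rare event simulation of small noise diffusions. *Comm. Pure Appl. Math.*, 65:1770–1803, 2012.

[16] E. Vanden-Eijnden and J. Weare. Data assimilation in the low noise regime with application to the Kuroshio. *Mon. Weather Rev.*, 141:1822–1841, 2013.
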